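\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\Hb}{\bar H}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp rates for LASSO-type estimators under simultaneous sparsity in arbitrary partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
Double sparsity limits the number of active coordinates and of active groups of a regression vector. This paper allows any fixed number of groupings, which may cross and may have blocks of any sizes. Under Gaussian noise and orthogonal design, two entropies govern the problem. The minimax risk is of order $\sigma^2H/n$, where $H$ is the logarithm of the number of admissible supports. This formula holds for every nontrivial family of supports closed under taking subsets. The best risk of a sum of LASSO or SLOPE penalties, one for the coordinates and one for each grouping, is of order $\sigma^2\Hb/n$. Here $\Hb$ is the largest entropy of a random support that respects the sparsity budgets on average, the budgets being taken without slack. We prove that $H\le\Hb\lesssim H\log(e\Delta)$, where $\Delta$ measures how densely the groupings cross. The upper bounds extend to isotropic sub-Gaussian designs with $n\gtrsim\Hb$. For known $\sigma$ they are attained in polynomial time without knowing the budgets. Assuming the planted dense subgraph conjecture, no polynomial-time estimator improves the factor $\log\Delta$ in the worst case. Under the same conjecture, a pattern of slice, fibre and entry sparsity for arrays admits a polynomial-time minimax estimator exactly when it is nested.
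\end{abstract}

\noindent\textit{Key words}: simultaneous sparsity, minimax optimality, maximum entropy, computational lower bound, random design.

\section{Introduction}

A regression vector is often sparse in several senses at once. Few of its entries are nonzero, and these entries also fall into few groups, for more than one way of grouping the variables. The usual estimator adds up one penalty for each kind of sparsity. Its best known instance is the sparse group Lasso \cite{simon}, which is designed for double sparsity: among $m$ groups of size $d$, at most $s$ groups and $ss_0$ coordinates are active.

For double sparsity this recipe is known to be optimal. The minimax rate is $\sigma^2\{s\log(em/s)+ss_0\log(ed/s_0)\}/n$ \cite{cai,li22}. Cai, Zhang and Zhou \cite{cai} obtained it for the sparse group Lasso up to a logarithmic term. Li, Zhang and Yin \cite{lzy}, building on \cite{blt}, removed that term for both the sparse group Lasso and a sparse group Slope, under a normalization condition and restricted eigenvalue conditions. An iterative thresholding method that adapts to $s$ and $s_0$ is given in \cite{zlly}. The paper \cite{lzy} closes by suggesting that its approach should carry over to other simultaneous structures.

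Other results point in the opposite direction. Oymak et al.\ \cite{oymak} and Mu et al.\ \cite{mu} showed that a combination of norms may need as many measurements as the best single norm; see also \cite{ksj}. For $d\times d$ matrices with $s$ active rows and $s$ active columns, the minimax squared Frobenius risk at unit noise is of order $s^2+s\log(ed/s)$ \cite{mawu1}, and entrywise thresholding misses it by a logarithm. Projection onto this model is NP-hard \cite{fgjr}, but that does not exclude other efficient estimators. The planted clique bounds of Ma and Wu \cite{mawu2} concern other losses and do not decide whether this logarithm can be removed.

This leaves three questions. What is the minimax rate of a general simultaneous sparsity model? When does a sum of penalties attain it? When it does not, can another efficient method? We study them for an arbitrary list of partitions of the variables.

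Upper bounds in terms of the number of models are classical \cite{bm,hzm}, and minimax rates over star-shaped sets can be expressed through local metric entropy \cite{pn}. Explicit lower bounds for structured sparsity have instead come from a packing built for each model, as in \cite{cai,li22,lzy}. We use no such construction, and we assume no symmetry or regularity of the partitions.

\subsection{Our contributions}
The noise is Gaussian throughout. Constants may depend on the number $L$ of partitions, but not on the partitions themselves.
\begin{itemize}
\item \emph{The minimax rate.} For every family $\cS$ of at least three supports that is closed under taking subsets, the minimax risk under orthogonal design is of order $\sigma^2\log|\cS|/n$, with absolute constants. The lower bound needs only column normalization (Theorem \ref{thm:minimax}).
\item \emph{The rate of a sum of penalties.} Under orthogonal design, the best sum of Lasso or Slope penalties has maximal risk of order $\sigma^2\Hb/n$. The entropy $\Hb$ is obtained from $H=\log|\cS|$ by imposing the budgets, taken without slack, only in expectation (Theorems \ref{thm:upper} and \ref{thm:slope}). Such a sum is therefore rate optimal if and only if $\Hb\asymp H$.
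\item \emph{The gap between the two.} We prove $\Hb\lesssim H\log(e\Delta)$ for a crossing index $\Delta$, which equals one for nested partitions and for partitions into intervals. For two partitions whose blocks share at most one coordinate, the factor $\log\Delta$ is attained at some budgets as soon as $\Delta\ge300\vee\log^2(p+1)$ (Theorem \ref{thm:compare}).
\item \emph{Random design and adaptation.} The rate $\sigma^2\Hb/n$ holds for isotropic sub-Gaussian designs with $n\gtrsim\Hb$. If the noise level and the sub-Gaussian constant are known, it is attained in polynomial time without knowledge of the budgets (Theorems \ref{thm:random} and \ref{thm:adapt}).
\item \emph{A computational lower bound.} Under the planted dense subgraph conjecture, every polynomial-time estimator loses a factor of order $\log\Delta$ on some pairs of partitions. For slice, fibre and entry sparsity of arrays, the nested patterns are then the only ones free of a computational gap (Theorem \ref{thm:hard} and Corollary \ref{cor:dichotomy}).
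\end{itemize}

\section{Statement of the problem}

\subsection{Model description}
We observe
\[
y=X\beta^*+\xi,\qquad X\in\R^{n\times p},\quad \xi\sim\mathcal N(0,\sigma^2I_n),\quad p\ge2 .
\]
Let $\cP_1,\dots,\cP_L$, with $L\ge1$, be arbitrary partitions of $[p]=\{1,\dots,p\}$. Let $\cP_0$ be the partition into singletons. For $S\subseteq[p]$, write $N_j(S)$ for the number of blocks of $\cP_j$ that meet $S$, so that $N_0(S)=|S|$. Given positive integer \emph{budgets} $\bk=(k_0,\dots,k_L)$, the admissible supports and the parameter space are
\[
\cS(\bk)=\{S:\ N_j(S)\le k_j,\ 0\le j\le L\},\qquad
\Theta(\bk)=\{\beta:\ \operatorname{supp}(\beta)\in\cS(\bk)\}.
\]
Double sparsity is the case $L=1$ and $\bk=(ss_0,s)$, with equal groups.

We call $\bk$ \emph{tight} if $k_j=\max_{S\in\cS(\bk)}N_j(S)$ for every $j$. Replacing each budget by this maximum makes $\bk$ tight and leaves $\Theta(\bk)$ unchanged.

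The \emph{simultaneous Lasso} is
\begin{equation}\label{eq:est}
\hat\beta\in\arg\min_{\beta\in\R^p}\ \frac12\|y-X\beta\|_n^2+\lambda\,\Omega(\beta),\qquad
\Omega(\beta)=\sum_{j=0}^L\frac1{\sqrt{k_j}}\sum_{B\in\cP_j}\|\beta_B\|_2 .
\end{equation}
This is a second-order cone program. Under double sparsity, $\Omega$ is a multiple of the penalty $\|\beta\|_1+\sqrt{s_0}\|\beta\|_{1,2}$ of \cite{cai,lzy}. Weights of this form are also studied in \cite{ksj}.

\subsection{Notation and preliminaries}
We write $\|v\|_n^2=\|v\|_2^2/n$. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. The symbols $c,C$ denote positive absolute constants, while $C_L$ and the constants in $\lesssim$ and $\asymp$ may depend on $L$. The Shannon entropy of a random subset $\rS$ of $[p]$, in natural logarithms, is $\Ent(\rS)$. Partitions are \emph{nested} if, of any two, one refines the other. Running times are for fixed $L$. We ignore numerical precision and allow an algorithm to draw uniform and Gaussian variables.

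\begin{definition}
The two entropies of the model are
\[
H(\bk)=\log|\cS(\bk)|,\qquad
\Hb(\bk)=\max\{\Ent(\rS):\ \E N_j(\rS)\le k_j,\ 0\le j\le L\}.
\]
\end{definition}

We drop $\bk$ when it is clear. Note that $H$ is the largest entropy of a random support that respects the budgets surely. All singletons are admissible, so
\[
\log(p+1)\le H\le\Hb\le p\log2 .
\]
If $\bk$ is tight, then $H\ge k_0\log2$. For $t\ge1$, replacing $\rS$ by the empty set with probability $1-1/t$ divides each $\E N_j(\rS)$ by $t$. By concavity it divides the entropy by at most $t$. Hence, with the same definition of $\Hb$ for real budgets,
\begin{equation}\label{eq:thin}
\Hb(t\bk)\le t\,\Hb(\bk),\qquad t\ge1 .
\end{equation}

Section \ref{sec:noise} relates the noise to $\Hb$, and Section \ref{sec:main} derives the risk of penalized estimators. Section \ref{sec:minimax} gives the minimax rate, and Section \ref{sec:compare} compares the two rates. Random design and adaptation are in Section \ref{sec:random}, and computational limits in Section \ref{sec:hard}. Proofs are in the appendix.

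\section{Bound on the stochastic errors}\label{sec:noise}

Call a random vector $\phi\in\R^p$ \emph{$1$-sub-Gaussian} if $\E e^{\ip\phi u}\le e^{\|u\|_2^2/2}$ for all $u$. Put
\[
F(S)=\sum_{j=0}^LN_j(S)/k_j .
\]
The first lemma permits a union bound over all $2^p$ supports, admissible or not.

\begin{lemma}\label{lem:kraft}
We have $\sum_{S\subseteq[p]}2^{|S|}e^{-2\Hb F(S)}\le e^{2\Hb}$.
\end{lemma}

\begin{theorem}\label{thm:noise}
Let $\phi$ be $1$-sub-Gaussian. There is a random variable $W\ge0$ with $\E e^{W/4}\le e^{2\Hb}$ such that
\[
|\ip\phi u|\le\sqrt W\,\|u\|_2+\sqrt{8\Hb}\;\Omega(u)\qquad\text{for all }u\in\R^p .
\]
In particular, $\E W\le8\Hb$ and $\Prob(W>12\Hb)\le e^{-\Hb}$.
\end{theorem}

The next lemma is a converse. It says that Gaussian noise can always place on a random support an amount of energy comparable to its entropy. Both of our statistical lower bounds come from it.

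\begin{lemma}\label{lem:couple}
Let $g\sim\mathcal N(0,I_p)$. Every law on the subsets of $[p]$ is the law of a function $\rS=\rS(g)$ with
\[
\Ent(\rS)\le3\,\E\|g_{\rS}\|_2^2 .
\]
\end{lemma}

\begin{remark}
Theorem \ref{thm:noise} takes the place of the envelope bound in \cite{lzy}. The sorting argument used there relies on coordinates being nested in groups. We split the noise among the partitions by a flow instead, as is done for dual norms of overlapping group penalties in \cite{mairal}. Lemma \ref{lem:couple} is a Gaussian version of the principle, due to Barvinok and Samorodnitsky \cite{bs}, that a maximum of random weights bounds a logarithmic count; see also \cite{hj}.
\end{remark}

\section{Main results for simultaneous Lasso and Slope}\label{sec:main}

\begin{condition}[Orthogonal Design]\label{c:orth}
The design satisfies $X^\top X=nI_p$.
\end{condition}

\begin{theorem}\label{thm:upper}
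Assume Condition \ref{c:orth} and let $\lambda\ge12\sigma\sqrt{\Hb/n}$. Then the estimator \eqref{eq:est} satisfies
\[
\sup_{\beta^*\in\Theta(\bk)}\E\|\hat\beta-\beta^*\|_2^2\le(2L+3)^2\lambda^2 .
\]
\end{theorem}

Neither other tuning parameters nor sorted penalties improve this rate. Call a penalty \emph{block symmetric} if it has the form
\[
\Psi(\beta)=\sum_{j=0}^L\omega_j\big((\|\beta_B\|_2)_{B\in\cP_j}\big),
\]
where each $\omega_j$ is zero or a norm invariant under permutations and sign changes. This class contains \eqref{eq:est} with a free tuning parameter for each partition. It also contains all sums of Slope and group Slope penalties, such as the sparse group Slope of \cite{lzy}.

\begin{theorem}\label{thm:slope}
Assume Condition \ref{c:orth} and let $\bk$ be tight. For every nonrandom block symmetric penalty $\Psi$, the minimizer $\hat\beta_\Psi$ of $\frac12\|y-X\beta\|_n^2+\Psi(\beta)$ satisfies
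\[
\sup_{\beta^*\in\Theta(\bk)}\E\|\hat\beta_\Psi-\beta^*\|_2^2\ge\frac1{6(L+2)^2}\cdot\frac{\sigma^2\Hb}n .
\]
\end{theorem}

\section{Minimax lower bound}\label{sec:minimax}

This section does not use partitions. Let $\cS$ be any family of subsets of $[p]$ that is closed under taking subsets, and let $\Theta$ be the set of vectors with support in $\cS$. Every union of coordinate subspaces has this form.

\begin{condition}[Column Normalization]\label{c:col}
The design is fixed, or random and independent of $\xi$, and each column $X_i$ satisfies $\E\|X_i\|_2^2\le n$.
\end{condition}

\begin{theorem}\label{thm:minimax}
Let $|\cS|\ge3$. Under Condition \ref{c:col},
\[
\inf_{\hat\beta}\sup_{\beta^*\in\Theta}\Prob\Big(\|\hat\beta-\beta^*\|_2^2\ge\frac{\sigma^2\log|\cS|}{6000\,n}\Big)\ge\frac14 .
\]
Conversely, let $X$ be fixed with $\|Xu\|_n\ge\theta\|u\|_2$ for all $u\in\Theta-\Theta$. Then least squares over $\Theta$ has risk at most $32\sigma^2\log|\cS|/(n\theta^2)$ on $\Theta$.
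\end{theorem}

\begin{remark}
The upper bound is standard \cite{bm}. The point of the theorem is that counting supports never loses more than a constant, however much they overlap. For double sparsity,
\[
\max\Big\{\binom ms\binom d{s_0}^s,\ 2^{ss_0}\Big\}\le|\cS|\le\Big(\frac{em}s\Big)^s\Big(\frac{ed}{s_0}\Big)^{ss_0}.
\]
This recovers the order of the lower bound of \cite{lzy}, with column normalization in place of sparse group normalization. The use of signs to avoid an upper eigenvalue condition follows \cite{blt,lzy}.
\end{remark}

\section{Comparison of the two rates}\label{sec:compare}

For a nonempty $A\subseteq[L]$, let $\cP_A$ be the common refinement of the partitions $\cP_j$, $j\in A$. We call its blocks \emph{cells}, and write $N_A(S)$ for the number of cells that meet $S$.

\begin{definition}
The crossing index of $\cP_1,\dots,\cP_L$ is
\[
\Delta=\Big\lceil\max_{\emptyset\ne A\subseteq[L]}\ \max_{\emptyset\ne U\subseteq[p]}\ \frac{N_A(U)}{\sum_{j\in A}N_j(U)}\Big\rceil .
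\]
\end{definition}

For $L=2$, form the bipartite graph that joins two blocks when they intersect. Then $\Delta$ is the largest ratio of edges to vertices in a subgraph, rounded up.

Nested partitions have $\Delta=1$. So do any partitions of $[p]$ into intervals, because each change of cell along $U$ is a change of block in some partition. The rows and columns of a $d_1\times d_2$ matrix have $\Delta=\lceil d_1d_2/(d_1+d_2)\rceil$.

\begin{theorem}\label{thm:compare}
\begin{itemize}
\item[(i)] If the partitions are nested, then $\Hb\le2(L+2)H$ for all budgets.
\item[(ii)] For arbitrary partitions and tight budgets,
\[
\Hb\le\big\{2(L+2)L!+1\big\}H+(L-1)\,k_0\log\Delta\le C_L\,H\log(e\Delta).
\]
\item[(iii)] Let $L=2$. Suppose that every cell of $\cP_{\{1,2\}}$ is a single coordinate and that $\Delta\ge300\vee\log^2(p+1)$. Then there are tight budgets with $\Hb\ge\frac1{12}H\log\Delta$.
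\end{itemize}
\end{theorem}

Together with Theorems \ref{thm:upper}--\ref{thm:minimax}, this gives the following.

\begin{corollary}\label{cor:ratio}
Under Condition \ref{c:orth} and for tight budgets,
\[
\frac{\inf_\Psi\sup_{\beta^*\in\Theta(\bk)}\E\|\hat\beta_\Psi-\beta^*\|_2^2}{\inf_{\hat\beta}\sup_{\beta^*\in\Theta(\bk)}\E\|\hat\beta-\beta^*\|_2^2}\ \asymp\ \frac{\Hb}{H}\ \lesssim\ \log(e\Delta),
\]
where $\Psi$ ranges over block symmetric penalties. The simultaneous Lasso with $\lambda=12\sigma\sqrt{\Hb/n}$ attains the order of the numerator.
\end{corollary}

\begin{remark}
The simultaneous Lasso is thus rate optimal whenever $\Delta$ is bounded. This covers hierarchies of fixed depth with unequal blocks, and any fixed number of segmentations of a sequence. The penalty needs no weights for block sizes. For a matrix that is sparse in rows and columns, the loss is at most logarithmic in the \emph{smaller} dimension.
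\end{remark}

\begin{remark}
The gap is easy to see for $d\times d$ matrices with budgets $(s^2,s,s)$. Here $H\asymp s^2+s\log(ed/s)$. Now take a support that is empty with probability $1-s/d$, and otherwise contains each entry independently with probability $s/d$. It respects the budgets on average, so $\Hb\ge s^2\log(d/s)$.
\end{remark}

\section{Random design}\label{sec:random}

\subsection{Sub-Gaussian random design}

\begin{condition}[Sub-Gaussian Design]\label{c:subg}
The rows of $X$ are independent of $\xi$ and are independent copies of a vector $x$ such that $\E xx^\top=I_p$ and $x/\kappa$ is $1$-sub-Gaussian, where $\kappa\ge1$.
\end{condition}

\begin{theorem}\label{thm:random}
Assume Condition \ref{c:subg}. Let $n\ge C\kappa^4L^2\Hb$ and $\lambda\ge12\kappa\sigma\sqrt{\Hb/n}$. With probability at least $1-4e^{-\Hb}$, the following hold for all $\beta^*\in\Theta(\bk)$. The estimator \eqref{eq:est} satisfies
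\[
\|\hat\beta-\beta^*\|_2\le4(2L+3)\lambda,
\]
and $\beta^*$ is the unique minimizer of $\Omega(\beta)$ subject to $X\beta=X\beta^*$.
\end{theorem}

Condition \ref{c:subg} implies Condition \ref{c:col}. For fixed $\kappa$, tight budgets and the smallest allowed $\lambda$, the squared error is therefore again within a factor $C_L\log(e\Delta)$ of the minimax lower bound.

\subsection{Adaptation to the budgets}
So far the tuning uses $\bk$ and $\Hb$, which may be unknown or hard to compute. Since $H\ge\log(p+1)$, choosing them on held-out data costs only a constant factor.

\begin{theorem}\label{thm:adapt}
Under either Condition \ref{c:orth} or Condition \ref{c:subg}, there is a randomized polynomial-time estimator $\tilde\beta$ that uses only the data, the partitions, $\sigma$ and, in the second case, $\kappa$. For every $\bk$ and every $\beta^*\in\Theta(\bk)$ it has the following property.
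\begin{itemize}
\item[(i)] Under Condition \ref{c:orth}, $\E\|\tilde\beta-\beta^*\|_2^2\le C_L\sigma^2\Hb/n$.
\item[(ii)] Under Condition \ref{c:subg}, if $n\ge C_L\kappa^4\Hb$, then $\|\tilde\beta-\beta^*\|_2^2\le C_L\kappa^2\sigma^2\Hb/n$ with probability at least $1-7e^{-\Hb}$.
\end{itemize}
\end{theorem}

\section{Computational lower bound}\label{sec:hard}

After rescaling, Condition \ref{c:orth} is the sequence model $z=\beta^*+g$ with $g\sim\mathcal N(0,I_p)$. Its minimax risk is of order $H$. In this section an estimator receives the partitions, the budgets and $z$. Its \emph{maximal risk} is $\sup_{\beta^*\in\Theta(\bk)}\E\|\hat\beta-\beta^*\|_2^2$.

\begin{condition}[Planted Dense Subgraph Conjecture]\label{c:pds}
Fix any $a\in(0,1/4]$ and consider two laws for a graph on $\nu$ vertices. Under the null, edges appear independently with probability $q_0=\nu^{-1/3}$. Under the alternative, each vertex is first marked independently with probability $\nu^{a-1}$, and the edge probability between marked vertices is raised to $q_1=\nu^{-a/2}$. Then, for every randomized polynomial-time test, the sum of the two error probabilities has lower limit at least $1/2$ as $\nu\to\infty$.
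\end{condition}

This assumption is unproved. It is a special case of the conjectured log-density threshold that originates with Bhaskara et al.\ \cite{bccfv}: the planted graph has log-density $1/2$, below the ambient value $2/3$. Evidence from low-degree polynomials is given in \cite{dmw}.

\begin{theorem}\label{thm:hard}
Assume Condition \ref{c:pds}. Every randomized polynomial-time estimator in the sequence model has the following two properties.
\begin{itemize}
\item[(i)] For arbitrarily large $p$, there are two partitions with $\Delta\ge p^{1/3}$, and budgets, for which its maximal risk is at least $cH\log p\ge cH\log\Delta$.
\item[(ii)] Fix $a\in(0,1/4]$. For all large $d$, there are row, column and entry budgets for $d\times d$ matrices for which its maximal risk is at least $cH/a$.
\end{itemize}
\end{theorem}

Part (i) matches the upper bound $C_LH\log(e\Delta)$ given by Theorems \ref{thm:compare} and \ref{thm:adapt}. It uses the conjecture for a single value of $a$.

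Part (ii) leads to a classification. Consider arrays of shape $d_1\times\dots\times d_r$. A set $M\subseteq[r]$ of modes defines a partition, in which two entries share a block when their indices agree on $M$. Slices and fibres arise in this way. A \emph{pattern} is a nonempty family $\mathcal M$ of such sets. Its models have one budget for each $M\in\mathcal M$ and one for the entries.

\begin{corollary}\label{cor:dichotomy}
Fix a pattern $\mathcal M$ in the sequence model. If $\mathcal M$ is totally ordered by inclusion, one polynomial-time estimator is minimax up to a constant for all shapes and budgets. If it is not, and Condition \ref{c:pds} holds, no polynomial-time estimator has this property.
\end{corollary}

\section{Discussion}

The results explain why the sparse group Lasso is optimal in \cite{cai,lzy}, and how far that optimality extends.
\begin{itemize}
\item A sum of penalties pays for the entropy of supports that respect the budgets on average. The minimax estimator pays only for those that respect them surely.
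\item For nested partitions the two entropies agree up to a constant, because a large support can be cut into proportionally many admissible ones. Double sparsity is the simplest case.
\item Crossing costs at most the logarithm of the crossing index. Under Condition \ref{c:pds}, this cost is shared in the worst case by all efficient methods.
\end{itemize}

Some questions remain open. Our upper bounds for penalized estimators cover orthogonal and sub-Gaussian designs. They do not cover all the fixed designs that \cite{lzy} allows for double sparsity, and we do not know the right analogue of sparse group normalization for crossing partitions. We have not tried to improve the factor $L!$ in Theorem \ref{thm:compare}. Finally, Theorem \ref{thm:hard} concerns particular models in which $\Delta$ is a power of $p$. It does not determine the best polynomial-time rate for each individual model.

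\appendix
\section*{Technical Proofs}

We use two standard facts. The first is the Gibbs inequality
\begin{equation}\label{eq:gibbs}
\Ent(\rS)\le\E f(\rS)+\log\sum_Se^{-f(S)},
\end{equation}
with equality when $\Prob(\rS=S)\propto e^{-f(S)}$. The second concerns $M$ chi-square variables $Y_l$, possibly dependent, each with at most $D$ degrees of freedom. Since $\E e^{Y_l/4}\le2^{D/2}$, Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_lY_l\le4\log(2^{D/2}M).
\end{equation}

\section{Proof of the bounds on the stochastic errors}

\subsection{Proof of Lemma \ref{lem:kraft}}
Let $Z=\sum_Se^{-\Hb F(S)}$, and let $\rS$ have law $e^{-\Hb F(S)}/Z$. Put $t=1+\E F(\rS)$. Then $\E N_j(\rS)\le tk_j$ for all $j$, so $\Ent(\rS)\le t\Hb$ by \eqref{eq:thin}. The equality case of \eqref{eq:gibbs} gives
\[
\log Z=\Ent(\rS)-\Hb\,\E F(\rS)\le\Hb .
\]
A set $S$ can be written as a disjoint union $S_1\cup S_2$ in $2^{|S|}$ ways, and each time $F(S_1)+F(S_2)\le2F(S)$. Hence the sum in the lemma is at most $Z^2$.\qed

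\subsection{Proof of Theorem \ref{thm:noise}}
For a standard Gaussian vector $g$ independent of $\phi$,
\[
\E e^{\|\phi_S\|_2^2/4}=\E e^{\ip\phi{g_S}/\sqrt2}\le\E e^{\|g_S\|_2^2/4}=2^{|S|/2}.
\]
Define $W=\max_S\{\|\phi_S\|_2^2-8\Hb F(S)\}$. The empty set shows that $W\ge0$, and Lemma \ref{lem:kraft} gives $\E e^{W/4}\le e^{2\Hb}$. The bounds on the mean and the tail follow from Jensen's and Markov's inequalities.

Consider a transportation problem in which coordinate $i$ supplies the amount $\phi_i^2$. For each $j$ it may send to the block of $\cP_j$ that contains it, which has capacity $8\Hb/k_j$. It may also send to one common sink of capacity $W$. The total capacity adjacent to a nonempty set $S$ is $W+8\Hb F(S)\ge\|\phi_S\|_2^2$. By the max-flow min-cut theorem, all the supply can be shipped. Thus $\phi_i^2=t_i+\sum_jt_{ij}$ with nonnegative terms, where
\[
\sum_it_i\le W,\qquad\sum_{i\in B}t_{ij}\le8\Hb/k_j\quad(B\in\cP_j).
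\]
It follows that $|\phi_i|\le\sqrt{t_i}+\sum_j\sqrt{t_{ij}}$. Multiply by $|u_i|$ and sum over $i$. The Cauchy--Schwarz inequality, applied on $[p]$ for the first term and on each block for the others, gives the claim.\qed

\subsection{Proof of Lemma \ref{lem:couple}}
Let $\varphi$ be the standard normal density, let $t\ge0$, and put $\alpha=\Prob(|g_1|>t)$. Integration by parts and the bound $t\alpha\le2\varphi(t)$ give
\[
\E\big[g_1^2\mathbf 1\{|g_1|>t\}\big]=\alpha+2t\varphi(t)\ge\alpha(1+t^2).
\]
Also $\alpha\ge2\varphi(t+1)$, so $\log(e/\alpha)\le t^2+3$. The binary entropy $h$ therefore satisfies
\begin{equation}\label{eq:binary}
h(\alpha)\le\alpha\log(e/\alpha)\le3\,\E\big[g_1^2\mathbf 1\{|g_1|>t\}\big].
\end{equation}
This also holds for $t=\infty$, where $\alpha=0$.

We build $\rS$ one coordinate at a time. Suppose that $\rS\cap[i-1]$ has been determined from $g_1,\dots,g_{i-1}$. Let $\alpha_i$ be the conditional probability of $i\in\rS$ given $\rS\cap[i-1]$ under the target law. Choose $t_i\in[0,\infty]$ with two-sided normal tail probability $\alpha_i$, and include $i$ exactly when $|g_i|>t_i$. Then $\rS$ has the target law. By the chain rule and \eqref{eq:binary},
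\[
\Ent(\rS)=\sum_i\E h(\alpha_i)\le3\sum_i\E\big[g_i^2\mathbf 1\{i\in\rS\}\big].
\]
This is the claim.\qed

\section{Proof of the risk bounds for penalized estimators}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $\beta^*\in\Theta(\bk)$ and $u\in\R^p$. At most $k_j$ blocks of $\cP_j$ meet the support of $\beta^*$. The triangle and Cauchy--Schwarz inequalities on these blocks give
\[
\sum_{B\in\cP_j}\big(\|\beta^*_B\|_2-\|\beta^*_B+u_B\|_2\big)\le2\sqrt{k_j}\,\|u\|_2-\sum_{B\in\cP_j}\|u_B\|_2 .
\]
Dividing by $\sqrt{k_j}$ and summing over $j$, we obtain
\begin{equation}\label{eq:decomp}
\Omega(\beta^*)-\Omega(\beta^*+u)\le2(L+1)\|u\|_2-\Omega(u).
\end{equation}
Now take $u=\hat\beta-\beta^*$. For any design, $X^\top(y-X\hat\beta)/n$ is a subgradient of $\lambda\Omega$ at $\hat\beta$. With \eqref{eq:decomp}, this gives
\begin{equation}\label{eq:basic}
\|Xu\|_n^2\le\frac1n\ip\xi{Xu}+2(L+1)\lambda\|u\|_2-\lambda\Omega(u).
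\end{equation}
Under Condition \ref{c:orth}, $\|Xu\|_n=\|u\|_2$ and $\phi=X^\top\xi/(\sigma\sqrt n)$ is standard Gaussian. Apply Theorem \ref{thm:noise}. Since $\sigma\sqrt{8\Hb/n}\le\lambda$, the terms in $\Omega(u)$ can be dropped, and
\[
\|u\|_2\le\sigma\sqrt{W/n}+2(L+1)\lambda .
\]
Finally $\sigma^2\E W/n\le\lambda^2$, and Minkowski's inequality completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:slope}}
We test the estimator on very large signals and on the zero signal, as in \cite{oh,bellec}. Rescaling preserves the class of penalties. We may therefore assume that $\sigma^2/n=1$ and that $\hat\beta=\hat\beta_\Psi$ minimizes $\frac12\|z-\beta\|_2^2+\Psi(\beta)$, where $z=\beta^*+g$. Let $R$ be its maximal risk. The residual $w=z-\hat\beta$ is a subgradient of $\Psi$ at $\hat\beta$, so
\[
\ip wu\le\Psi(u)\ \text{ for all }u,\qquad\ip w{\hat\beta}=\Psi(\hat\beta).
\]
In particular, $w$ stays in a fixed bounded set.

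\medskip\noindent\textbf{Step 1: large signals.}
Let $v\in\Theta(\bk)$ be a unit vector, take $\beta^*=tv$, and let $t\to\infty$ with $g$ fixed. Then $\hat\beta/t\to v$, and hence $\ip wv\to\Psi(v)$. Thus $\ip{\hat\beta-\beta^*}v\to\ip gv-\Psi(v)$. Fatou's lemma gives $\Psi(v)^2\le R$.

By tightness, some admissible support meets $k_j$ blocks of $\cP_j$. Any $x$ with at most $k_j$ nonzero entries is therefore, up to order and signs, the vector of block norms of some element of $\Theta(\bk)$. So $\omega_j(x)\le\sqrt R\,\|x\|_2$ for such $x$.

A vector $x$ with at most $N$ nonzero entries splits into $\lceil N/k_j\rceil$ such vectors with disjoint supports. By Cauchy--Schwarz, $\omega_j(x)\le\{R(1+N/k_j)\}^{1/2}\|x\|_2$. Consequently, for every $S\subseteq[p]$,
\begin{equation}\label{eq:psi}
\Psi(g_S)\le\|g_S\|_2\sum_{j=0}^L\big\{R\,(1+N_j(S)/k_j)\big\}^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: the zero signal.}
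For $\beta^*=0$ we have $g=\hat\beta+w$, so $\|g_S\|_2^2\le\|\hat\beta\|_2\|g_S\|_2+\Psi(g_S)$. By \eqref{eq:psi}, simultaneously for all $S$,
\[
\|g_S\|_2^2\le(L+2)\Big\{\|\hat\beta\|_2^2+R\sum_{j=0}^L\big(1+N_j(S)/k_j\big)\Big\}.
\]
Substitute the set $\rS(g)$ that Lemma \ref{lem:couple} gives for a law attaining $\Hb$. Taking expectations yields $\Hb\le3(L+2)(2L+3)R\le6(L+2)^2R$.\qed

\section{Proof of the minimax bounds}

\subsection{Proof of Theorem \ref{thm:minimax}}
\noindent\textbf{Step 1: a packing.}
Let $T$ be the set of unit vectors in $\Theta$. Let $\cV\subseteq T$ be a maximal set with pairwise distances greater than $1/2$. Every point of $T$ is within $1/2$ of $\cV$. Since $|\cS|\ge3$, the family contains two singletons $\{i\}$ and $\{i'\}$. The four points $\pm e_i,\pm e_{i'}$ are more than $1$ apart, so $|\cV|\ge4$.

Let $g\sim\mathcal N(0,I_p)$ and $\Gamma=\max_{S\in\cS}\|g_S\|_2=\max_{u\in T}\ip gu$. If $u\in T$ and $v\in\cV$ are within $1/2$, then $u-v$ is supported on a union of two members of $\cS$. Hence $\ip g{u-v}\le\Gamma/\sqrt2$. It follows that $(1-1/\sqrt2)\Gamma\le\max_{v\in\cV}\ip gv$, and so $\Gamma^2\le12\max_{v\in\cV}\ip gv^2$. Apply Lemma \ref{lem:couple} to the uniform law on $\cS$, and then \eqref{eq:max}:
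\[
\log|\cS|\le3\,\E\Gamma^2\le144\log(\sqrt2\,|\cV|)\le180\log|\cV| .
\]

\medskip\noindent\textbf{Step 2: Fano's inequality.}
Let $V$ be uniform on $\cV$ and let $\varepsilon$ be an independent vector of uniform signs. Set $\beta_i^*=\delta\varepsilon_iV_i$, where $\delta^2=\sigma^2\log|\cV|/(2n)$. Then $\beta^*\in\Theta$. Averaging over the signs and using Condition \ref{c:col} gives $\E\|X\beta^*\|_2^2\le n\delta^2$. Comparing with the law of pure noise, the mutual information satisfies
\[
I(V;\varepsilon,X,y)=I(V;y\mid\varepsilon,X)\le\frac{\E\|X\beta^*\|_2^2}{2\sigma^2}\le\frac14\log|\cV| .
\]
By Fano's inequality, any guess of $V$ from $(\varepsilon,X,y)$ is wrong with probability at least $1-\frac14-\log2/\log|\cV|\ge\frac14$. Given $\varepsilon$, an estimate within $\delta/4$ of $\beta^*$ identifies $V$. Since $\delta^2/16\ge\sigma^2\log|\cS|/(5760n)$, the lower bound follows.

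\medskip\noindent\textbf{Step 3: the upper bound.}
Let $u$ be the error of least squares over $\Theta$. Let $\Pi_S$ be the projection onto the span of the columns indexed by $S\cup\operatorname{supp}(\beta^*)$. From $\|Xu\|_2^2\le2\ip\xi{Xu}$ we get $\|Xu\|_2^2\le4\max_{S\in\cS}\|\Pi_S\xi\|_2^2$. Every $S\in\cS$ has $2^{|S|}\le|\cS|$, so each $\Pi_S$ has rank at most $2\log_2|\cS|$. By \eqref{eq:max}, $\E\|Xu\|_2^2\le32\sigma^2\log|\cS|$.\qed

\section{Proof of the comparison theorem}

We first treat nested partitions.

\begin{lemma}\label{lem:nested}
Let $\mathcal Q_0,\dots,\mathcal Q_L$ be nested partitions of a set $I\subseteq[p]$. Let $N'_j(S)$ count the blocks of $\mathcal Q_j$ that meet $S$, and put $F'(S)=\sum_jN'_j(S)/k_j$. Suppose that the family
\[
\mathcal T=\{S\subseteq I:\ N'_j(S)\le k_j,\ 0\le j\le L\}
\]
has at most $e^H$ members. Then $\sum_{S\subseteq I}e^{-2HF'(S)}\le e^{2H}$.
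\end{lemma}

\begin{proof}
Since the partitions are nested, $I$ can be ordered so that every block is an interval. Read a nonempty set $S$ in this order and cut it greedily into consecutive pieces $S_1,\dots,S_t\in\mathcal T$, each as long as possible. Call a pair of consecutive elements of $S$ a \emph{$j$-change} if they lie in different blocks of $\mathcal Q_j$. There are $N'_j(S)-1$ such pairs.

Let $l<t$. Adding the next element of $S$ to $S_l$ violates some budget $k_j$. So there are $k_j$ $j$-changes whose first element lies in $S_l$. These pairs are distinct for distinct $l$. Hence the index $j$ accounts for at most $N'_j(S)/k_j$ cuts, and $t-1\le F'(S)$.

Regard the empty set as a single piece. At most $e^{tH}$ sets have $t$ pieces. Since $H\ge\log2$, the sum in the lemma is at most
\[
\sum_{t\ge1}e^{tH-2H(t-1)}=\frac{e^H}{1-e^{-H}}\le e^{2H}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:compare}(i)}
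Apply Lemma \ref{lem:nested} with $I=[p]$ and $\mathcal Q_j=\cP_j$. A law attaining $\Hb$ has $\E F(\rS)\le L+1$. So \eqref{eq:gibbs} with $f=2HF$ gives $\Hb\le2(L+1)H+2H$.\qed

\subsection{Proof of Theorem \ref{thm:compare}(ii)}
We replace the partitions by nested ones, one at a time. Each replacement is paid for by a factor $\Delta$ in the weight given to a coordinate.

\medskip\noindent\textbf{Step 1: ordering the partitions.}
Fix a nonempty $A\subseteq[L]$. Each cell of $\cP_A$ lies in one block of $\cP_j$ for each $j\in A$. A collection of cells with union $U$ has $N_A(U)\le\Delta\sum_{j\in A}N_j(U)$ members. By Hall's theorem, we can give each cell an \emph{owner} $j\in A$ so that every block of $\cP_j$ contains at most $\Delta$ cells owned by $j$. Fix such an assignment for every $A$.

Each coordinate $i$ now determines a permutation $\pi$ of $[L]$. Start from $A=[L]$. For $l=L,\dots,1$, let $\pi(l)$ be the owner of the cell of $\cP_A$ containing $i$, and then delete $\pi(l)$ from $A$. This divides $[p]$ into at most $L!$ classes.

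Fix a class $I$ and relabel the partitions so that its permutation is the identity. Then, for each $j\in[L]$,
\begin{equation}\label{eq:own}
\text{every block of $\cP_j$ contains at most $\Delta$ cells of $\cP_{[j]}$ that meet $I$.}
\end{equation}

\medskip\noindent\textbf{Step 2: one replacement.}
For $j\in[L]$, $S\subseteq I$ and $\tau>0$, define
\[
F_j(S)=\frac{|S|}{k_0}+\sum_{l=1}^j\frac{N_l(S)}{k_l}+\sum_{l=j+1}^L\frac{N_{[l]}(S)}{k_l},\qquad
Z_j(\tau)=\sum_{S\subseteq I}(e^\tau-1)^{|S|}e^{-2HF_j(S)} .
\]
Thus $F_L=F$, while $F_1$ involves only the nested partitions $\cP_0,\cP_{[1]},\dots,\cP_{[L]}$. We claim that
\begin{equation}\label{eq:replace}
Z_j(\tau)\le Z_{j-1}(\Delta\tau),\qquad2\le j\le L .
\end{equation}

For the rest of this step, a cell means a nonempty intersection of $I$ with a cell of $\cP_{[j]}$. For a cell $K$, put
\[
f(S)=\exp\Big\{-2H\Big(\frac{|S|}{k_0}+\sum_{l>j}\frac{N_{[l]}(S)}{k_l}\Big)\Big\},\qquad
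w_K(\tau)=\sum_{\emptyset\ne S\subseteq K}(e^\tau-1)^{|S|}f(S).
\]
Block counts are subadditive, so $f(S_1)\cdots f(S_\Delta)\le f(S_1\cup\dots\cup S_\Delta)$. Moreover, the sum of $(e^\tau-1)^{|S_1|+\dots+|S_\Delta|}$ over all tuples with union $S$ equals $(e^{\Delta\tau}-1)^{|S|}$. Expanding the $\Delta$-th power therefore gives
\begin{equation}\label{eq:power}
\big(1+w_K(\tau)\big)^\Delta\le1+w_K(\Delta\tau).
\end{equation}

The partitions that appear in $f$ refine $\cP_{[j]}$, so $f$ factorizes over cells. The counts $N_1(S),\dots,N_j(S)$ depend only on the set $\mathcal U$ of cells that $S$ meets. Write $b(\mathcal U)=\exp\{-2H\sum_{l=1}^jN_l(S)/k_l\}$. Then
\[
Z_j(\tau)=\sum_{\mathcal U}b(\mathcal U)\prod_{K\in\mathcal U}w_K(\tau).
\]
Call $\mathcal U$ \emph{thin} if it has at most one cell in each block of $\cP_j$. If $S$ meets a thin set of cells, then $N_j(S)=N_{[j]}(S)$, and so $F_j(S)=F_{j-1}(S)$. Hence
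\begin{equation}\label{eq:thinsum}
Z_{j-1}(\Delta\tau)\ge\sum_{\mathcal U\text{ thin}}b(\mathcal U)\prod_{K\in\mathcal U}w_K(\Delta\tau).
\end{equation}

Rank the cells by $w_K(\tau)$, breaking ties in a fixed way. Map each $\mathcal U$ to the thin set $\mathcal U'$ that keeps only its highest cell in each block of $\cP_j$. Since $\mathcal U'\subseteq\mathcal U$, we have $b(\mathcal U)\le b(\mathcal U')$. A preimage of $\mathcal U'$ is obtained by adding, for each $K\in\mathcal U'$, some lower cells from the same block. By \eqref{eq:own}, each $K$ has at most $\Delta-1$ such cells. The preimages of $\mathcal U'$ thus contribute to $Z_j(\tau)$ at most
\[
b(\mathcal U')\prod_{K\in\mathcal U'}w_K(\tau)\big(1+w_K(\tau)\big)^{\Delta-1}
\le b(\mathcal U')\prod_{K\in\mathcal U'}w_K(\Delta\tau).
\]
Here we used $w(1+w)^{\Delta-1}\le(1+w)^\Delta-1$ and \eqref{eq:power}. Summing over $\mathcal U'$ and using \eqref{eq:thinsum} proves \eqref{eq:replace}.

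\medskip\noindent\textbf{Step 3: conclusion.}
Since $\cP_{[l]}$ refines $\cP_l$, a subset of $I$ that respects the budgets for $\cP_0,\cP_{[1]},\dots,\cP_{[L]}$ belongs to $\cS(\bk)$. Lemma \ref{lem:nested} therefore gives $Z_1(\log2)\le e^{2H}$. Take $\tau=\Delta^{1-L}\log2$. By $\tau\le e^\tau-1$ and \eqref{eq:replace},
\[
\sum_{S\subseteq I}\tau^{|S|}e^{-2HF(S)}\le Z_L(\tau)\le Z_1(\log2)\le e^{2H}.
\]
Let $\rS$ attain $\Hb$. Then $\E F(\rS\cap I)\le L+1$, and \eqref{eq:gibbs} gives
\[
\Ent(\rS\cap I)\le2(L+2)H+\log(1/\tau)\,\E|\rS\cap I| .
\]
Sum this over the classes. By subadditivity of entropy and $\E|\rS|\le k_0$,
\[
\Hb\le2(L+2)L!\,H+(L-1)k_0\log\Delta+k_0\log(1/\log2).
\]
Tightness gives $k_0\le H/\log2$. So the last term is at most $H$, and both inequalities follow.\qed

\subsection{Proof of Theorem \ref{thm:compare}(iii)}
By the definition of $\Delta$, there is a set $U$ with $|U|>(\Delta-1)v$, where $v=N_1(U)+N_2(U)$. Let $k(s)$ be the largest size of a set that meets at most $s$ blocks of each of the two partitions. Then $k(1)=1$. Halving both collections of blocks shows that $k(2s)\le4k(s)$.

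The power of two $s'\in[v,2v)$ satisfies $k(s')\ge|U|\ge s'\sqrt\Delta$. Let $s$ be the smallest power of two with $k(s)\ge s\sqrt\Delta$. Then $2\le s<2v$, and $k_0=k(s)$ satisfies
\[
s\sqrt\Delta\le k_0<2s\sqrt\Delta .
\]
Put $k_j=\min\{s,N_j([p])\}$ for $j=1,2$. These budgets are tight, because any $s$ coordinates form an admissible set. An admissible set is specified by at most $s$ blocks of each partition and a subset of the at most $k_0$ coordinates they share. Therefore
\[
H\le2s\log(p+1)+k_0\log2\le3k_0 .
\]

Let $\eta=s/(2v)<1$ and $\alpha=k_0/(\eta|U|)$. Since $\Delta\ge300$, we have $\alpha\le4\sqrt\Delta/(\Delta-1)\le\Delta^{-1/4}$. Let $\rS$ be empty with probability $1-\eta$. Otherwise let it contain each element of $U$ independently with probability $\alpha$. Then $\E|\rS|=k_0$, and $\E N_j(\rS)\le\eta N_j(U)\le k_j$ for $j=1,2$. Hence
\[
\Hb\ge\eta|U|\,\alpha\log(1/\alpha)\ge\tfrac14k_0\log\Delta\ge\tfrac1{12}H\log\Delta .
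\]
This proves (iii).\qed

\section{Proof of the random design and adaptation results}

We use the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin \cite{lmpv}. Under Condition \ref{c:subg}, for any set $T$ of unit vectors and any $t\ge0$, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:dev}
\sup_{u\in T}\big|\|Xu\|_n-1\big|\le\frac{C\kappa^2}{\sqrt n}\Big(\E\sup_{u\in T}|\ip gu|+t\Big),\qquad g\sim\mathcal N(0,I_p).
\end{equation}

\subsection{Proof of Theorem \ref{thm:random}}
Let $T=\{u:\|u\|_2=1,\ \Omega(u)\le4L+6\}$. Theorem \ref{thm:noise} gives $\E\sup_T|\ip gu|\le(4L+7)\sqrt{8\Hb}$. By \eqref{eq:dev} with $t=\sqrt{\Hb}$, we have $\inf_T\|Xu\|_n\ge1/2$ with probability at least $1-2e^{-\Hb}$.

Conditionally on $\xi$, the vector $\phi=X^\top\xi/(\kappa\|\xi\|_2)$ is $1$-sub-Gaussian. With probability at least $1-e^{-\Hb}-e^{-n/2}\ge1-2e^{-\Hb}$, both $W\le12\Hb$ and $\|\xi\|_2\le2\sigma\sqrt n$ hold. In that case
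\[
\frac1n\ip\xi{Xu}\le\lambda\|u\|_2+\frac\lambda2\Omega(u)\qquad\text{for all }u .
\]
Neither event depends on $\beta^*$. On their intersection, \eqref{eq:basic} gives, for $u=\hat\beta-\beta^*$,
\[
\|Xu\|_n^2+\frac\lambda2\Omega(u)\le(2L+3)\lambda\|u\|_2 .
\]
If $u\ne0$, then $u/\|u\|_2\in T$. Hence $\|u\|_2^2/4\le(2L+3)\lambda\|u\|_2$, which is the first claim.

For the second, suppose that $u\ne0$ and $\Omega(\beta^*+u)\le\Omega(\beta^*)$. By \eqref{eq:decomp}, $u/\|u\|_2\in T$, so $Xu\ne0$.\qed

\subsection{Proof of Theorem \ref{thm:adapt}}
We first form two independent samples. Under Condition \ref{c:subg}, split the rows in half. Under Condition \ref{c:orth}, add to $y$ and subtract from $y$ one simulated $\mathcal N(0,\sigma^2I_n)$ vector, and set $\kappa=1$. This changes $n$ or $\sigma^2$ by a constant factor, and we keep the same symbols.

On the first sample, compute \eqref{eq:est} with budgets $\bk'$ and $\lambda=12\kappa\sigma\sqrt{h/n}$, for all powers of two $k'_0,\dots,k'_L,h$ in $[1,2p]$. This gives candidates $\hat\beta_1,\dots,\hat\beta_M$, where
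\[
M\le(\log_2p+2)^{L+2}\le(p+1)^{L+2}\le e^{(L+2)\Hb}.
\]
Let $\tilde\beta=\hat\beta_{\hat l}$ be the candidate with the smallest residual on the second sample $(X',y')$, whose noise is $\xi'$.

We may assume that all $k_j\le p$. By \eqref{eq:thin}, some candidate $l^*$ has $k_j\le k'_j\le2k_j$ for all $j$ and
\[
\Hb(\bk)\le\Hb(\bk')\le h\le4\Hb(\bk).
\]
Theorem \ref{thm:upper} or Theorem \ref{thm:random} gives the desired bound for this candidate.

Put $a_l=\|X'(\hat\beta_l-\beta^*)\|_n$. Let $\zeta$ be the largest length of the projection of $\xi'/\sigma$ onto the span of one of the vectors $X'(\hat\beta_l-\hat\beta_{l^*})$. The choice of $\hat l$ gives $a_{\hat l}^2-a_{l^*}^2\le2\sigma\zeta(a_{\hat l}+a_{l^*})/\sqrt n$, so
\[
a_{\hat l}\le a_{l^*}+2\sigma\zeta/\sqrt n .
\]
Since $\xi'$ is independent of these vectors, $\E e^{\zeta^2/4}\le\sqrt2M$. Thus $\zeta^2\le C_L\Hb$, both in expectation and with probability at least $1-e^{-\Hb}$.

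Under Condition \ref{c:orth}, $a_l=\|\hat\beta_l-\beta^*\|_2$, which proves (i). Under Condition \ref{c:subg}, condition on the first sample and apply \eqref{eq:dev} to the normalized errors of the $M$ candidates. With probability at least $1-2e^{-\Hb}$, every $a_l$ is within a factor two of $\|\hat\beta_l-\beta^*\|_2$. This proves (ii).\qed

\section{Proof of the computational lower bound}

\subsection{Proof of Theorem \ref{thm:hard}}
Fix $a\in(0,1/4]$, let $\nu$ be large, and put
\[
d=\lfloor\nu/2\rfloor,\qquad m=\nu^a,\qquad\ell=m^2q_1=m^{3/2},\qquad\mu=\sqrt{\log\nu}/20 .
\]
Then $q_0/q_1\le\nu^{-1/5}$ and $m\log\nu=o(\ell)$. Take $\eta=q_1$ for part (i) and $\eta=1$ for part (ii). We use the Chernoff bound $\Prob(Y\ge t)\le2^{-t}$, valid for a binomial variable $Y$ and $t\ge6\E Y$.

\medskip\noindent\textbf{Step 1: the instance.}
Let $G\subseteq[d]^2$ record the edges of the input graph between its first $d$ vertices and its next $d$ vertices. Draw $G'\subseteq[d]^2$ by including each pair independently with probability $\eta$. The coordinates of our model are the elements of $J=G\cup G'$, partitioned by rows and by columns. The budgets are $(\lceil2\ell\rceil,\lfloor m\rfloor,\lfloor m\rfloor)$.

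We turn edges into Gaussian variables by a device of the kind used in \cite{mawu2,bbh}. Let
\[
\alpha=\frac{q_0}{q_0+(1-q_0)\eta}\le\nu^{-1/5}.
\]
Let $Q_1$ be the law $\mathcal N(\mu,1)$ conditioned to be at most $\mu+2\sqrt{\log\nu}$. Its total variation distance from $\mathcal N(\mu,1)$ is at most $\nu^{-2}$. Its density with respect to $\mathcal N(0,1)$ is at most
\[
2\exp\big(2\mu\sqrt{\log\nu}+\mu^2/2\big)\le2\nu^{0.11}\le1/\alpha .
\]
Hence $Q_0=\{\mathcal N(0,1)-\alpha Q_1\}/(1-\alpha)$ is a probability law. Both laws can be sampled by rejection, with acceptance probability at least $1/2$. Independently, draw $z_i\sim Q_1$ for $i\in G$ and $z_i\sim Q_0$ for $i\in J\setminus G$.

\medskip\noindent\textbf{Step 2: the law under the alternative.}
Let $I_1$ and $I_2$ be the marked rows and columns. We can write $G=G_0\cup D$ with independent parts. Here $G_0$ contains each pair with probability $q_0$, and $D$ contains each pair of $I_1\times I_2$ with probability $(q_1-q_0)/(1-q_0)$. With probability $1-o(1)$,
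\begin{equation}\label{eq:good}
m/3\le|I_1|,|I_2|\le m,\qquad\ell/10\le|D|\le2\ell .
\end{equation}
In that case $\beta^*=\mu\mathbf 1_D$ belongs to $\Theta(\bk)$.

Condition on $(I_1,I_2,D,J)$. Each $i\in J\setminus D$ lies in $G$ independently with probability $\alpha$, so $z_i\sim\mathcal N(0,1)$. For $i\in D$ we have $z_i\sim Q_1$. All the $z_i$ are independent. On \eqref{eq:good}, the conditional law of $z$ is therefore within $2\ell\nu^{-2}=o(1)$ of $\mathcal N(\beta^*,I_p)$ in total variation.

\medskip\noindent\textbf{Step 3: the size of the model.}
If $\eta=1$, then $J=[d]^2$. Choosing the rows, the columns and then the entries gives
\begin{equation}\label{eq:Hii}
H\le2m\log\nu+k_0\log(em^2/k_0)\le2\ell\log m=2a\,\ell\log\nu .
\end{equation}

Now let $\eta=q_1$. The set $G_0\cup G'$ has density at most $2q_1$. By the Chernoff bound and a union bound over at most $\nu^{2m}$ rectangles, with probability $1-o(1)$ every $\lfloor m\rfloor\times\lfloor m\rfloor$ rectangle contains at most $12\ell$ of its elements. On \eqref{eq:good}, each rectangle then contains at most $14\ell$ elements of $J$. Also $|G'|\ge\nu^{3/2}$ with probability $1-o(1)$. So, with probability $1-o(1)$,
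\begin{equation}\label{eq:Hi}
H\le2m\log\nu+14\ell\log2\le11\ell,\qquad\nu^{3/2}\le p\le\nu^2,\qquad\Delta\ge p/\nu\ge p^{1/3}.
\end{equation}

\medskip\noindent\textbf{Step 4: the test.}
Run the estimator on $z$ and set $\hat D=\{i:\hat\beta_i>\mu/2\}$. Let $\hat I_1$ and $\hat I_2$ be the rows and the columns that contain at least $\ell/(100m)$ elements of $\hat D$. Reject the null when
\[
|\hat I_1|,|\hat I_2|\le300m\qquad\text{and}\qquad|G\cap(\hat I_1\times\hat I_2)|\ge\ell/20 .
\]
Under the null, a fixed rectangle of this size contains $o(\ell)$ edges on average. The type I error is thus at most $\nu^{600m}2^{-\ell/20}=o(1)$.

Suppose that, for infinitely many $\nu$, the maximal risk is at most $10^{-7}\ell\log\nu$. In part (i) we suppose this for every model from Step 1 that satisfies \eqref{eq:Hi}. In part (ii) we suppose it for the matrix model.

Each element of $\hat D\triangle D$ contributes at least $\mu^2/4=(\log\nu)/1600$ to the squared error. By Steps 2 and 3 and Markov's inequality, under the alternative both \eqref{eq:good} and $|\hat D\triangle D|\le\ell/100$ hold with probability at least $0.9-o(1)$. Then $|\hat D|\le3\ell$, so $|\hat I_1|,|\hat I_2|\le300m$. Since $D$ occupies at most $m$ rows and $m$ columns, at most $\ell/50$ elements of $D\cap\hat D$ lie outside $\hat I_1\times\hat I_2$. As $D\subseteq G$,
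\[
|G\cap(\hat I_1\times\hat I_2)|\ge\ell/10-\ell/100-\ell/50>\ell/20 ,
\]
and the test rejects. Its two errors sum to at most $0.1+o(1)$ for these $\nu$, which contradicts Condition \ref{c:pds}.

For all large $\nu$, the maximal risk therefore exceeds $10^{-7}\ell\log\nu$ on one of the models considered. Part (i) now follows from \eqref{eq:Hi}, and part (ii) from \eqref{eq:Hii}.\qed

\subsection{Proof of Corollary \ref{cor:dichotomy}}
If $\mathcal M$ is totally ordered, its partitions are nested. The first claim then follows from Theorems \ref{thm:minimax}, \ref{thm:compare}(i) and \ref{thm:adapt}(i).

Otherwise there are $M,M'\in\mathcal M$ and modes $l\in M\setminus M'$ and $l'\in M'\setminus M$. Take $d_l=d_{l'}=d$ and let all other dimensions equal one. Each member of $\mathcal M$ then induces the partition of a $d\times d$ matrix into rows, into columns, into entries or into one block. Rows and columns both occur. So every model in Theorem \ref{thm:hard}(ii) is a model of the pattern. Its minimax risk is at most $32H$ by Theorem \ref{thm:minimax}, and $a$ can be taken arbitrarily small.\qed

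\end{document}
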